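# The limits of non-adaptive density estimation for shift-invariant distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** De, Long and Servedio learn a shift-invariant density on $\mathbb R^d$ from a fixed list of its Fourier coefficients. We determine how far this approach can be improved, allowing any linear statistics and any way of decoding them. For shift-invariance $c$, tail bound $g$ and total variation error $\Theta(\epsilon)$, the number of statistics needed is $\big(d^{\pm o(1)}\,c\,g^{-1}(\epsilon)/\epsilon\big)^d$, even when their values are known exactly.

For fixed $\epsilon$, this exceeds the metric entropy of the class by a factor of roughly $d^{d/2}$. In particular, at the scale of a standard Gaussian, $d^{(1/2-o(1))d}$ fixed statistics are necessary, whereas $2^{O(d)}$ adaptive statistical queries suffice. The same superpolynomial gap separates one-round from interactive density estimation under communication or local privacy constraints. The lower bounds come from a Boolean function of small total influence that can be given nearly maximal "pure high degree" by a perturbation of negligible $L_1$ norm.

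## 1 Introduction

Many density estimators see the data only through averages that are chosen in advance, such as cell probabilities, moments or Fourier coefficients. The number of these averages governs the cost of the estimator and the size of its output.

The algorithm of De, Long and Servedio [DLS18] for shift-invariant densities is of this kind. For exponentially decaying tails it estimates $\tilde O_d(1/\epsilon^d)$ Fourier coefficients in time $\tilde O_d(1/\epsilon^{2d+2})$. The notation hides a factor $d^{\Theta(d)}$, which the lower bound in [DLS18] does not address. We ask whether better statistics, or a better way of using them, can remove this factor.

**The densities.** For $f\in L_1(\mathbb R^d)$, let
$$\mathrm{SI}(f)=\sup_{y\neq0}\frac{\|f(\cdot+y)-f\|_1}{\|y\|}.$$
Let $g:\mathbb R^+\to[0,1]$ be nonincreasing with limit $0$, and write $g^{-1}(\epsilon)=\inf\{t:g(t)\le\epsilon\}$. We study the class $\mathcal C$ of mean-zero densities $f$ that satisfy $\mathrm{SI}(f)\le c$ and $\Pr_{x\sim f}[\|x\|>t]\le g(t)$ for all $t>0$. These are the centered members of the class $\mathcal C_{\mathrm{SI}}(c,d,g)$ of [DLS18]. We assume throughout that
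$$g(t)=1\quad\text{for }t\le200\sqrt d/c.\tag{1}$$
This is a mild normalization, since shift-invariance prevents a density from concentrating at a scale much below $\sqrt d/c$ (Remark 5).

**The algorithms.** A *statistic* is a locally integrable function $\varphi:\mathbb R^d\to\mathbb R$, and its value on $f$ is $\int\varphi f$. A *statistical query of tolerance $\tau$* is a statistic with range in $[-1,1]$ whose value is reported with an arbitrary error of at most $\tau$. An algorithm is *non-adaptive* if it chooses all of its statistics before seeing any values. On $\mathcal C$, the centering and hypothesis selection steps of [DLS18] are unnecessary, and the rest of that algorithm is non-adaptive.

### 1.1 Results

Throughout, $d$ exceeds an absolute constant, $d_{\mathrm{TV}}$ is half the $L_1$ distance, and
$$\Lambda=\frac{c\,g^{-1}(\epsilon)}{\epsilon},\qquad L=\exp\big(O((\log\log d)^2)\big)=d^{o(1)}.$$
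The quantity $L$ depends only on $d$. Tracing the parameters in [DLS18] gives $\tilde O(d^{5/2}\Lambda)^d$ Fourier coefficients. Our main result says that the factor $d^{5/2}$ and the logarithms can be removed, and essentially nothing else can.

**Theorem 1.** *Let $0<\epsilon<1$.*

*(i) For any $N$ statistics, where $1\le N\le(\Lambda/L)^d$, there are $f_+,f_-\in\mathcal C$ that agree exactly on all of them and have $d_{\mathrm{TV}}(f_+,f_-)=\epsilon$.*

*(ii) There is a list of at most $(5\Lambda)^d$ statistics such that any two members of $\mathcal C$ that agree on the list are within total variation distance $2\epsilon$.*

A useful case is the *Gaussian scale*, where $c=1$, $g(t)=\min\{1,e^{1-t/(200\sqrt d)}\}$, and $\epsilon$ is a small constant. This class contains the standard Gaussian and has $\Lambda=\Theta(\sqrt d)$. By Theorem 1, the optimal number of statistics is $d^{(1/2\pm o(1))d}$.

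**Adaptivity helps.** The superexponential cost comes from fixing the statistics in advance.

**Theorem 2.** *For $0<\epsilon<1/10$, a deterministic adaptive algorithm learns $\mathcal C$ to error $O(\sqrt\epsilon)$ with $(\Lambda/\sqrt d)^{O(d)}$ statistical queries of tolerance $(\Lambda/\sqrt d)^{-O(d)}$.*

At the Gaussian scale this is $2^{O(d)}$ queries of tolerance $2^{-O(d)}$.

**Application: compressed or privatized draws.** Say that a channel has *size at most $B$* if, on input $x$, its output has a density $q(z\mid x)\le1$ with respect to a fixed measure of total mass at most $B$. An $\ell$-bit message has size at most $2^\ell$, and an $\alpha$-locally differentially private message has size at most $e^\alpha$. In a *one-round protocol*, each draw passes through its own channel and the learner sees the outputs. The channels are chosen beforehand, possibly using public randomness.

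**Theorem 3.** *(i) Let $0<2\epsilon\le\mu<1$. Suppose that a one-round protocol with $M$ draws and channels of size at most $B$ learns $\mathcal C$ to error $\epsilon/10$ with probability $9/10$. Then*
$$MB\ \ge\ \frac{\mu}{\epsilon^2}\left(\frac{c^2\,g^{-1}(\mu)^2}{L\sqrt d\,\epsilon^2}\right)^d.\tag{2}$$

*(ii) For $0<\epsilon<1/10$ and $\ell\ge1$, a one-round protocol with $\ell$-bit messages learns $\mathcal C$ to error $O(\sqrt\epsilon)$ with probability $9/10$ from $\tilde O(1/\epsilon)\,(6\Lambda/\sqrt d)^d\big(1+(5\Lambda)^d/2^\ell\big)$ draws.*

At the Gaussian scale, a one-round learner with $2^{O(d)}$ draws must therefore keep $(\frac12-o(1))d\log_2d$ bits of each draw, and $(\frac12+o(1))d\log_2d$ bits are enough. With one-bit messages, or a constant privacy parameter, it needs $d^{(1/2-o(1))d}$ draws. An interactive protocol needs only $2^{O(d)}$, because it can answer the queries of Theorem 2 by randomized response on fresh draws.

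**Corollary 4.** *Suppose that a randomized non-adaptive algorithm learns $\mathcal C$ to error $\epsilon/10$, with probability $19/20$, from $N$ queries of tolerance $\tau\le1$. Then $N\tau^{-2}\log(2N)$ is at least an absolute constant times the right side of (2).*

The running time in [DLS18] is this same product: the number of coefficients times the number of draws needed to estimate them. With $\mu=1/2$, Corollary 4 shows that no choice of queries lowers its exponent $2d+2$.

Our lower bounds concern these restricted forms of access, and do not bound the running time of general algorithms. We do not know whether $L$ can be made constant, or how many rounds of adaptivity Theorem 2 requires.

### 1.2 Our approach

The usual lower bound places independent bumps in disjoint cells. A bump with shift-invariance $c/\epsilon$ has radius at least of order $\epsilon\sqrt d/c$, so only $O(\Lambda/\sqrt d)^d$ bumps fit. A better packing would not help: at the Gaussian scale, Lemma 13 shows that the metric entropy of $\mathcal C$ is only $2^{O(d)}$.

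We instead construct a random function on a grid with two properties that appear to conflict. In $L_1$ it varies slowly, with adjacent cells differing by about $1/d$ on average. In $L_2$ it resembles independent noise, in that its second-moment matrix has operator norm $2^{O(d)}$. The first property gives shift-invariance. The second implies that no fixed statistic correlates with it. Both can hold because the second moments are dominated by rare, very large values that have negligible $L_1$ mass.

Section 3 builds these rare values on the Boolean hypercube. We find a $\pm1$-valued function of total influence $d^{o(1)}$ and a "decoy" with the same Fourier coefficients up to degree $d^{1-o(1)}$. The decoy has tiny $L_1$ norm and is bounded by $2^d$. Section 4 evaluates their difference along a product of $d$ random walks and turns the result into two densities. Sections 5, 6 and 7 prove Theorems 1, 2 and 3.

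### 1.3 Related work

Theorem 1 is a bound of Gelfand-width type for functions of bounded variation in $L_1$. The order $\epsilon^{-d}$ in fixed dimension is classical [Pin85], and the dependence on $d$ is well understood for periodic Sobolev classes in $L_2$ [KMU16]. For our class, we know of no earlier lower bound beyond the bump argument above. Chen et al. [CDH+25] study how many noisy Fourier coefficients are needed to recover an arbitrary high-dimensional distribution, under notions of error weaker than total variation.

In fixed dimension, interaction does not improve the polynomial rates for estimating smooth densities under communication or privacy constraints [DJW18, BHÖ20, ACST21]. Exponential separations between one-round and interactive learning are known for classification and convex optimization [KLN+11, DF19, DF20]. The closest in method is that of Dagan and Feldman [DF20], who also start from two distributions on the hypercube with nearly matching Fourier coefficients.

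Section 3 follows the pattern of Bun and Thaler's approximate degree amplification [BT17]: compose dual witnesses, remove an unlikely part in the manner of Razborov and Sherstov [RS10], and repeat. We need an additional property, namely that the witness be close to a low-influence Boolean function *under the uniform distribution*. We also measure its cost by its supremum instead of its number of variables. The base case combines tribes [BL90] with the symmetrization argument of [NS94]. Related failures of $L_2$ intuition in $L_1$ appear in work on tail spaces [MN14, IVX24] and on Euclidean subspaces of $L_1$ [FJS88].

Our upper bounds combine known tools. These are Fourier concentration from noise stability, as in [KOS08], time–frequency localization [LP62], greedy likelihood maximization [LB99], the robustness of maximum likelihood over convex models [BB18], minimum distance estimation [Yat85], and the grouping of symbols used in distributed estimation [ACT20].

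## 2 Preliminaries

We write $B(r)$ for the centered Euclidean ball of radius $r$. Its volume is at most $(r\sqrt{2\pi e/d})^d$. The symbol $\log$ denotes the base-2 logarithm.

### 2.1 Shift-invariance

The functional $\mathrm{SI}$ is a seminorm and is invariant under isometries. It does not increase under mollification or under $f\mapsto\max\{f,0\}$. Dilating a density by a factor $a$ divides it by $a$. If $f$ is smooth, $\mathrm{SI}(f)\le c$, and $\gamma$ is a standard Gaussian vector, then
$$\int\|\nabla f\|=\sqrt{\pi/2}\ \mathbf E\int|\langle\nabla f,\gamma\rangle|\le c\sqrt{\pi d/2}.\tag{3}$$

**Remark 5.** Integrating a density $f$ against the divergence of $x\min\{1,r/\|x\|\}$ and using (3) gives $\int_{B(r)}f\le\sqrt{\pi/2}\,cr/\sqrt d$. So every nonempty class has $g(t)\ge1/2$ for $t\le\sqrt d/(3c)$. This is the reason for the normalization (1).

Put $a_0=200/c$. The following is immediate from (1) and the fact that $g(t)>\mu$ for $t<g^{-1}(\mu)$.

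**Observation 6.** *Let $0<\mu<1$ and $a=g^{-1}(\mu)/\sqrt d$, so that $a\ge a_0$. Let $f$ be a mean-zero density with $\mathrm{SI}(f)\le c$ that is supported in $[-a,a]^d$ and has mass at most $\mu$ outside $[-a_0,a_0]^d$. Then $f\in\mathcal C$.*

### 2.2 A useful bump function

Let $w(x)=\prod_{j=1}^d2\sin^2(\pi x_j)$ on $[0,1]^d$, and $w=0$ elsewhere. This is a $C^1$ density with
$$w\le2^d,\qquad|\partial_jw|\le\pi2^d,\qquad\int|\partial_jw|=4.$$
Under $w$, the variables $\partial_jw/w=2\pi\cot(\pi x_j)$ are independent, with mean $0$ and variance $4\pi^2$. By Cauchy–Schwarz,
$$\int|\langle\nabla w,y\rangle|\le2\pi\|y\|.\tag{4}$$
Let $w_a$ be the density obtained by translating and dilating $w$ onto $[-a,a]^d$. For $a\ge a_0$ we have $\mathrm{SI}(w_a)\le\pi/a\le c/2$. Also, $w_a\ge(2a)^{-d}$ on $[-a/2,a/2]^d$.

### 2.3 Functions on the hypercube

Norms on $\{\pm1\}^n$ refer to the uniform probability measure. We identify a function $F$ with its multilinear expansion $\sum_S\widehat F(S)y^S$, where $y^S=\prod_{i\in S}y_i$. A function is *Boolean* if it is $\pm1$-valued. Its *total influence* $I(\phi)$ is the expected number of coordinates whose flip changes $\phi$ at a uniform input.

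**Definition 7.** A real-valued function $F$ is a *degree-$D$ decoy* for a Boolean function $\phi$ if $\widehat F(S)=\widehat\phi(S)$ whenever $|S|<D$. Here $D$ is a positive integer.

## 3 A discrete problem: decoys for functions of low influence

**Proposition 8.** *There are $L_0=\exp(O((\log\log d)^2))\ge1$, a Boolean function $\phi$, and a degree-$D$ decoy $F$ for $\phi$, such that*
$$\frac{I(\phi)}D\le\frac{L_0}d,\qquad\|F\|_1\le\frac1{40d},\qquad1+\|F\|_\infty\le2^d.$$

### 3.1 The basic gadget

**Lemma 9.** *For integers $K\ge2$ and $k\ge1$, there is a Boolean function $\psi$ on $O(kK^2\log K)$ bits, with $I(\psi)=O(k\log K)$, that has a degree-$K$ decoy $G$ with $\|G\|_1\le2^{-k}$.*

*Proof.* Let $\lambda=\lceil\log(16K^2)\rceil$. On $2^\lambda$ blocks of $\lambda$ bits each, let $\psi_0=1$ if no block is all ones, and $\psi_0=-1$ otherwise. A bit is pivotal only if the rest of its block is all ones, so $I(\psi_0)\le2\lambda$. The probability that $\psi_0=1$ is $\theta=(1-2^{-\lambda})^{2^\lambda}\in[0.35,0.37]$.

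Let $p$ have degree less than $K$ and satisfy $\|p\|_\infty\le1$. Make each block, independently, all ones with probability $t$ and uniform over the other strings otherwise. The mean $Q(t)$ of $p$ is then a polynomial of degree less than $K$, and $|Q|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|Q'|\le2K^2$ on $[0,1]$. Hence
$$|\mathbf E[p\psi_0]|=|2\theta Q(0)-Q(2^{-\lambda})|\le|2\theta-1|+2K^22^{-\lambda}\le\tfrac12.$$
By the Hahn–Banach theorem, the functional $p\mapsto\mathbf E[p\psi_0]$ on these polynomials is represented by a function $G_0$ with $\|G_0\|_1\le1/2$. This $G_0$ is a degree-$K$ decoy for $\psi_0$.

Let $\psi$ and $G$ be the products of $k$ copies of $\psi_0$ and of $G_0$, respectively, on disjoint sets of variables. Total influences add, while Fourier coefficients and $L_1$ norms multiply. ∎

### 3.2 Composing decoys

For $\phi$ on $n$ bits and $\psi$ on $b$ bits, write $(\phi\circ\psi)(x^1,\dots,x^n)=\phi(\psi(x^1),\dots,\psi(x^n))$.

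**Lemma 10.** *Let $F$ be a degree-$D$ decoy for $\phi$ with $\|F\|_1\le1$. Let $G$ be a degree-$K$ decoy for $\psi$ with $\|G\|_1\le\delta\le1/(2n^2b)$. Then $I(\phi\circ\psi)\le2I(\phi)I(\psi)$, and $\phi\circ\psi$ has a degree-$DK$ decoy $F'$ with*
$$\|F'\|_1\le2\|F\|_1+16n\delta,\qquad1+\|F'\|_\infty\le(1+\|F\|_\infty)\,(n2^{b+2})^{DK}.$$

*Proof.* Let $z=(\psi(x^1),\dots,\psi(x^n))$. Since $|\mathbf E\psi|=|\mathbf EG|\le\delta$, the law of $z$ has density at most $(1+\delta)^n\le2$ with respect to the uniform measure. A bit of $x^i$ is pivotal for $\phi\circ\psi$ exactly when it is pivotal for $\psi$ and coordinate $i$ is pivotal for $\phi$ at $z$. These two events are independent, which gives the influence bound.

Put $\Phi=\phi-F$ and $\Psi=\psi-G$. The function
$$H(x)=\Phi(\Psi(x^1),\dots,\Psi(x^n))=\sum_{|S|\ge D}\widehat\Phi(S)\prod_{i\in S}\Psi(x^i)$$
has no monomials of degree less than $DK$. Expanding the multilinear polynomial $\Phi$ around $z$ gives
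$$H=\sum_{T\subseteq[n]}H_T,\qquad H_T=(\partial_T\Phi)(z)\prod_{i\in T}(-G(x^i)).$$
Here $\partial_T\Phi$ is the average of $y^T\Phi(y)$ over the coordinates in $T$. It does not depend on those coordinates, and its $L_1$ and $L_\infty$ norms are at most those of $\Phi$. Using independence of the blocks, $\|\Phi\|_1\le2$ and $\|G\|_\infty\le2^b$, we get
$$\|H_T\|_1\le4\delta^{|T|},\qquad\|H_T\|_\infty\le(1+\|F\|_\infty)2^{b|T|}.\tag{5}$$

Since $H_\emptyset=\phi(z)-F(z)$, the function $F(z)-\sum_{T\ne\emptyset}H_T$ is a degree-$DK$ decoy for $\phi\circ\psi$. To reduce its supremum, let $A=\sum_{|T|>DK}H_T$, and let $A'$ be the part of $A$ of degree less than $DK$. As $n\delta\le1/2$, (5) gives $\|A\|_1\le8(n\delta)^{DK+1}$. The function $A'$ has at most $(2nb)^{DK}$ Fourier coefficients, each bounded by $\|A\|_1$. Therefore
$$\|A'\|_\infty\le8n\delta\,(2n^2b\delta)^{DK}\le8n\delta.$$

Replacing $A$ by $A'$ preserves the coefficients of degree less than $DK$, so
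$$F'=F(z)-\sum_{1\le|T|\le DK}H_T-A'$$
is again a degree-$DK$ decoy. By (5), $\|F'\|_1\le2\|F\|_1+8n\delta+8n\delta$, and
$$1+\|F'\|_\infty\le(1+\|F\|_\infty)\sum_{j=0}^{DK}(n2^b)^j+4\le(1+\|F\|_\infty)(n2^{b+2})^{DK}.\qquad∎$$

### 3.3 Proof of Proposition 8

Put $k=\lceil10\log d\rceil$, $\delta=2^{-k}\le d^{-10}$ and $Z=d/\log^3d$. Start with $\phi_0(y)=y_1$, $F_0=0$ and $D_0=n_0=1$. As long as $Z/D_{i-1}\ge8$, set
$$K_i=\lfloor(Z/D_{i-1})^{1/3}\rfloor,\qquad D_i=D_{i-1}K_i,\qquad\phi_i=\phi_{i-1}\circ\psi_i.$$
Here $\psi_i$ is the function of Lemma 9 with parameters $K_i$ and $k$. It has $b_i=O(K_i^2\log^2d)$ bits and total influence $O(\log^2d)$. Note that $D_iK_i^2\le Z$.

Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$, we have $Z/D_i\le(Z/D_{i-1})^{5/6}$. The process therefore stops after $r=O(\log\log d)$ steps, with $D_r>Z/8$. The number of variables of $\phi_i$ satisfies
$$n_i=b_1\cdots b_i\le D_i^2\cdot O(\log^2d)^r\le d^3.$$
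Thus $2n_{i-1}^2b_i\delta\le2d^6\delta\le1$. By induction, Lemma 10 applies at every step and gives decoys $F_i$ with $\|F_i\|_1\le(2^i-1)\cdot16d^3\delta\le1/(40d)$. It also gives
$$\log(1+\|F_r\|_\infty)\le\sum_{i=1}^rD_i(b_i+2+3\log d)=O(rZ\log^2d)\le d.$$
Finally,
$$\frac{d\,I(\phi_r)}{D_r}\le8\log^3d\cdot O(\log^2d)^r=\exp\big(O((\log\log d)^2)\big).$$
Take $\phi=\phi_r$, $F=F_r$ and $D=D_r$. ∎

From now on, $L=2^{30}L_0$.

## 4 From decoys to shift-invariant densities

Both lower bounds rest on the following statement.

**Proposition 11.** *Let $m\ge64$ be an integer, and fix $N\ge0$ statistics, where $N+1\le(m/64)^d$. There is a random pair $(p_+,p_-)$ of bounded even densities on $[-1,1]^d$ such that, in every outcome:*

*(a) $p_+p_-=0$;*

*(b) $p_+$ and $p_-$ agree on the $N$ statistics;*

*(c) $\mathrm{SI}(p_\pm)\le26+48L_0m/\sqrt d$.*

*Moreover:*

*(d) every fixed bounded $\varphi$ satisfies $\mathbf E\big(\int\varphi\,(p_+-p_-)\big)^2\le(128/m)^d\operatorname{avg}_{[-1,1]^d}\varphi^2$.*

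### 4.1 A random function on the grid

Take $\phi:\{\pm1\}^n\to\{\pm1\}$, $F$ and $D$ from Proposition 8. Put $\Phi=\phi-F$ and $\rho=3^{-1/D}$.

For each $j\in[d]$, independently, run a walk $Y_j(1),\dots,Y_j(m)$ on $\{\pm1\}^n$. The walk starts at a uniform point, and each step flips each bit independently with probability $(1-\rho)/2\le1/D$. For $u\in[m]^d$, define
$$X(u)=Y_1(u_1)\cdots Y_d(u_d),\qquad s(u)=\Phi(X(u)),$$
where the product is coordinatewise.

Each $X(u)$ is uniform and independent of all the flips. The bits of $X(u)X(u')$ are independent with mean $\rho^{\|u-u'\|_1}$. Since $\|\Phi\|_2\le2^d$ and $\Phi$ has no monomials of degree less than $D$,
$$0\le\mathbf E[s(u)s(u')]=\sum_S\widehat\Phi(S)^2\rho^{|S|\,\|u-u'\|_1}\le4^d\,3^{-\|u-u'\|_1}.$$
As $\sum_{i\in\mathbb Z}3^{-|i|}=2$, the row sums of this symmetric matrix are at most $8^d$. Hence
$$\mathbf E\langle v,s\rangle^2\le8^d\|v\|^2\qquad\text{for all }v\in\mathbb R^{[m]^d}.\tag{6}$$
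If $u$ and $u'$ are adjacent, applying the flips one at a time gives
$$\mathbf E|\phi(X(u))-\phi(X(u'))|\le2I(\phi)/D\le2L_0/d.\tag{7}$$

### 4.2 Matching the statistics

Split $[0,1]^d$ into $m^d$ equal cubes $Q_u$, and regard vectors indexed by $[m]^d$ as piecewise constant functions.

To control all directions at once, we use several rotated copies of one function. Choose distinct sign vectors $\sigma^1,\dots,\sigma^d\in\{\pm1\}^d$, each with first coordinate $1$. Let $U_i$ shift the coordinates cyclically by $i$ places and then multiply them by $\sigma^i$. The $2d$ maps in $\mathcal U=\{\pm U_1,\dots,\pm U_d\}$ send $[0,1]^d$ into distinct orthants. For a statistic $\varphi$, put
$$\tilde\varphi=\frac1{2d}\sum_{U\in\mathcal U}\varphi\circ U,\qquad v_\varphi(u)=\int_{Q_u}\tilde\varphi\,w.$$

Let $P$ be the orthogonal projection onto the span of the vectors $v_\varphi$, where $\varphi$ ranges over the $N$ given statistics and the constant $1$. Define
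$$t=s-Ps,\qquad\Delta=w\,t,\qquad\bar\Delta=\frac1{2d}\sum_{U\in\mathcal U}\Delta\circ U^{-1}.$$
Then $\bar\Delta$ is even, $\|\bar\Delta\|_1=\|\Delta\|_1$, and
$$\int\varphi\,\bar\Delta=\langle v_\varphi,t\rangle=\langle v_\varphi-Pv_\varphi,\,s\rangle.\tag{8}$$
This vanishes for the given statistics and for the constant $1$.

Write $t(u)=\phi(X(u))-\zeta(u)$, where $\zeta(u)=F(X(u))+(Ps)(u)$. By (6), $\mathbf E\|Ps\|^2\le(N+1)8^d$. So every fixed probability vector $\omega$ with entries at most $(2/m)^d$ satisfies
$$\mathbf E\sum_u\omega(u)|\zeta(u)|\le\|F\|_1+\big((2/m)^d(N+1)8^d\big)^{1/2}\le\frac1{40d}+2^{-d}\le\frac1{20d}.\tag{9}$$

### 4.3 Bounding the shift-invariance

For $j\in[d]$, let
$$V_j=\int|\partial_jw|\,|\zeta|+\sum_{u:\,u_j<m}|t(u+e_j)-t(u)|\int_{Q_u\cap Q_{u+e_j}}w,$$
where the last integral is over the common face. The distributional derivative of $\Delta$ consists of $t\nabla w$ inside the cubes and the jumps across these faces. The outer boundary contributes nothing, because $w$ vanishes there. Using $|t|\le1+|\zeta|$ and (4), we get
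$$\|\Delta(\cdot+y)-\Delta\|_1\le2\pi\|y\|+\sum_j|y_j|V_j.$$
Averaging over $\mathcal U$ replaces each $|y_j|$ by $\|y\|_1/d\le\|y\|/\sqrt d$. Thus
$$\mathrm{SI}(\bar\Delta)\le2\pi+\frac1{\sqrt d}\sum_jV_j.\tag{10}$$

The face integrals in $V_j$ sum to $\sum_{i=1}^{m-1}2\sin^2(\pi i/m)=m$, and each is at most $2^dm^{1-d}$. After division by $m$, they give a vector to which (9) applies, whether each face is assigned to the cube below it or to the cube above it. Inequality (9) also applies to $\omega(u)=\frac14\int_{Q_u}|\partial_jw|$. Together with (7), this gives
$$\mathbf EV_j\le\frac{2mL_0}d+\frac{2m+4}{20d}\le\frac{3mL_0}d.$$

### 4.4 Proof of Proposition 11

Apply (9) once more, with $\omega(u)=\int_{Q_u}w$. By Markov's inequality, with probability at least $1/2$ we have both
$$\sum_jV_j\le12mL_0\qquad\text{and}\qquad\int w|\zeta|\le\tfrac12.$$
Condition on this event. Then $\|\bar\Delta\|_1\ge1-\int w|\zeta|\ge1/2$. Set
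$$p_\pm=\frac{2\max\{\pm\bar\Delta,0\}}{\|\bar\Delta\|_1}.$$
These are densities because $\int\bar\Delta=0$. Part (a) holds by definition, part (b) follows from (8), and part (c) follows from (10).

For (d), Cauchy–Schwarz and $w\le2^d$ give
$$\|v_\varphi\|^2\le(4/m)^d\int_{[0,1]^d}\tilde\varphi^2\le(8/m)^d\operatorname{avg}_{[-1,1]^d}\varphi^2.$$
The normalization multiplies (8) by at most $4$, and the conditioning at most doubles a second moment. So (6) bounds the expectation in (d) by $32\,(64/m)^d\operatorname{avg}\varphi^2\le(128/m)^d\operatorname{avg}\varphi^2$. ∎

## 5 The number of fixed statistics

In this section and the next, $R=g^{-1}(\epsilon)$, so that $\Lambda=cR/\epsilon$.

### 5.1 The lower bound

*Proof of Theorem 1(i).* Since $N\ge1$, we have $\Lambda\ge L$. Let $m=\lfloor\Lambda/(192L_0)\rfloor\ge128\Lambda/L$. Then $(m/64)^d\ge2^dN\ge N+1$.

Put $a=R/\sqrt d$. Apply Proposition 11 to the rescaled statistics $x\mapsto\varphi(ax)$, fix any outcome, and set
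$$f_\pm(x)=(1-\epsilon)w_{a_0}(x)+\epsilon\,a^{-d}p_\pm(x/a).$$
These densities are even, agree on the given statistics, and have $d_{\mathrm{TV}}(f_+,f_-)=\epsilon$. Also,
$$\mathrm{SI}(f_\pm)\le\frac c2+\frac{26}{a_0}+\frac{48L_0m\epsilon}R\le\frac c2+0.13c+\frac c4\le c.$$
By Observation 6, they belong to $\mathcal C$. ∎

### 5.2 A matching histogram

Tile $\mathbb R^d$ by cubes of side $\kappa=\epsilon/(c\sqrt d)$, and call those that meet $B(R)$ *cells*. Let $\Pi f$ be the average of $f$ on each cell, and zero outside the cells. Theorem 1(ii) follows from the next lemma, taking the indicators of the cells as statistics.

**Lemma 12.** *There are at most $(5\Lambda)^d$ cells, and $\|f-\Pi f\|_1\le2\epsilon$ for all $f\in\mathcal C$.*

*Proof.* The cells lie in $B(R+\epsilon/c)$. Comparing volumes, there are at most $(\sqrt{2\pi e}\,(\Lambda+1))^d\le(5\Lambda)^d$ of them.

The Maurey–Pisier inequality [Pis86] states that $\mathbf E|h(\gamma)-\mathbf Eh(\gamma)|\le\sqrt{\pi/2}\ \mathbf E\|\nabla h(\gamma)\|$ for smooth $h$ and a standard Gaussian vector $\gamma$. The normal distribution function is $(2\pi)^{-1/2}$-Lipschitz. Composing with it in each coordinate gives, for every cube $Q$ of side $\kappa$,
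$$\int_Q|f-\operatorname{avg}_Qf|\le\frac\kappa2\int_Q\|\nabla f\|.$$
By (3), the sum over the cells is at most $\epsilon$. This bound extends to nonsmooth $f$ by mollification. The mass of $f$ outside the cells is also at most $\epsilon$. ∎

## 6 Learning with adaptive queries

### 6.1 A subspace for the square roots

**Lemma 13.** *Let $\epsilon<1/10$. There is a subspace $\mathcal V\subset L_2(\mathbb R^d)$ of real-analytic functions, of dimension $J\le(6\Lambda/\sqrt d)^d$, such that every $f\in\mathcal C$ has $\langle\sqrt f,p\rangle\ge1-10\epsilon$ for some unit vector $p\in\mathcal V$.*

*Proof.* Let $u=\sqrt f$, so that $\|u(\cdot+y)-u\|_2^2\le\|f(\cdot+y)-f\|_1\le c\|y\|$. Put $\theta=2c\sqrt d/\epsilon$, and let $P$ project onto the frequencies $e^{i\langle\xi,x\rangle}$ with $\|\xi\|\le\theta$. For $y\sim N(0,4\theta^{-2}I)$, Plancherel's identity gives
$$\|u-Pu\|_2^2\le\int2\big(1-e^{-2\|\xi\|^2/\theta^2}\big)|\hat u(\xi)|^2\,d\xi=\mathbf E\|u(\cdot+y)-u\|_2^2\le\epsilon.$$

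The operator $T=P\,\mathbf 1_{B(R)}P$ satisfies $0\preceq T\preceq I$. Its trace is
$$\frac{\operatorname{vol}B(R)\,\operatorname{vol}B(\theta)}{(2\pi)^d}\le(2e\Lambda/\sqrt d)^d.$$
Let $\mathcal V$ be the span of its eigenfunctions with eigenvalue at least $1/2$. These are band-limited, hence analytic, and $J\le2\operatorname{tr}T\le(6\Lambda/\sqrt d)^d$. Since $\|\mathbf 1_{B(R)^c}u\|_2^2\le\epsilon$,
$$\tfrac12\operatorname{dist}(u,\mathcal V)^2\le1-\langle u,Tu\rangle=\|u-Pu\|_2^2+\|\mathbf 1_{B(R)^c}Pu\|_2^2\le\epsilon+4\epsilon.$$
Take $p$ to be the normalized projection of $u$ onto $\mathcal V$. ∎

### 6.2 Proof of Theorem 2

Let $v_1,\dots,v_J$ be an orthonormal basis of $\mathcal V$, and put $h_0=\frac1J\sum_iv_i^2$. This density is positive almost everywhere, and $p^2\le Jh_0$ for every unit vector $p\in\mathcal V$. Put $h_p=\epsilon h_0+p^2$ and $\beta=(J+1)/\epsilon$. Every convex combination $h$ of the functions $h_p$ satisfies
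$$\epsilon h_0\le h\le(J+1)h_0,\qquad\int h=1+\epsilon,\qquad h_p/h\le\beta.$$

*The algorithm.* Start with $h=(1+\epsilon)h_0$ and repeat the following steps.

1. Query the $J^2$ functions $v_iv_j/(\beta h)$, which are bounded by $1$, with tolerance $\beta^{-2}$. Each $h_p$ is a combination of the products $v_iv_j$ with coefficients of total absolute value at most $J+1$. The answers therefore estimate $\int fh_p/h$ to within $\epsilon$, simultaneously for all unit $p\in\mathcal V$.
2. If the estimate for some $p$ is at least $1+2\epsilon$, replace $h$ by $(1-\eta)h+\eta h_p$, where $\eta=\epsilon/(2\beta^2)$. Otherwise stop and output $h/(1+\epsilon)$.

*Complexity analysis.* The potential $\int f\ln(h/h_0)$ stays in an interval of length $\ln\beta$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, each update raises it by at least $\eta\epsilon-\eta^2\beta^2=\epsilon^2/(4\beta^2)$. There are thus at most $4\beta^2\epsilon^{-2}\ln\beta$ updates. By (1), $\Lambda/\sqrt d\ge200/\epsilon$, so the number of queries and the tolerance are as claimed.

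*Correctness.* Take $p$ from Lemma 13. At termination, $\int fp^2/h\le1+3\epsilon$. Hence
$$\int\frac{(p\sqrt f-h)^2}h\le(1+3\epsilon)-2(1-10\epsilon)+(1+\epsilon)=24\epsilon.$$
Cauchy–Schwarz gives $\|p\sqrt f-h\|_1=O(\sqrt\epsilon)$, and also $\|f-p\sqrt f\|_1\le\|\sqrt f-p\|_2\le\sqrt{20\epsilon}$. The output therefore has error $O(\sqrt\epsilon)$. ∎

## 7 Learning from one round of messages

We prove Theorem 3(i) by Assouad's method, placing a copy of the pair from Proposition 11 in each cube of a coarse grid.

### 7.1 The hard family

Let $a=g^{-1}(\mu)/\sqrt d$, and put
$$m=\left\lfloor\frac{\sqrt d}{2L_0}\right\rfloor\ge64,\qquad k=\left\lfloor\frac{ca}{200\epsilon}\right\rfloor\ge2.$$
Draw $(p_+,p_-)$ from Proposition 11 with $N=0$, so that $\mathrm{SI}(p_\pm)\le50$. Split $Q=[-a/2,a/2]^d$ into $k^d$ equal cubes, and let $p_\pm^i$ be the translated and dilated copy of $p_\pm$ on the $i$-th cube. For $\sigma\in\{\pm\}^{k^d}$, define
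$$f_\sigma=(1-\mu)w_{a_0}+(\mu-\epsilon)w_a+\frac\epsilon{k^d}\sum_ip^i_{\sigma_i}.$$

Each copy is symmetric about the center of its cube, so $f_\sigma$ has mean zero. Also, $\mathrm{SI}(f_\sigma)\le c/2+100\epsilon k/a\le c$. By Observation 6, $f_\sigma\in\mathcal C$. By Proposition 11(a), $d_{\mathrm{TV}}(f_\sigma,f_{\sigma'})$ equals $\epsilon$ times the fraction of coordinates in which $\sigma$ and $\sigma'$ differ.

### 7.2 The information in one message

Fix a channel with density $q(z\mid x)\le1$ with respect to a measure $\nu$ of mass at most $B$. Put
$$q_\sigma(z)=\int q(z\mid x)f_\sigma(x)\,dx,\qquad W(z)=\operatorname{avg}_{x\in Q}q(z\mid x).$$
Since $w_a\ge(2a)^{-d}$ on $Q$ and $\mu-\epsilon\ge\mu/2$, we have $q_\sigma\ge\mu2^{-d-1}W$ for every $\sigma$.

Let $\sigma^{\oplus i}$ denote $\sigma$ with coordinate $i$ flipped. Apply Proposition 11(d) to $q(z\mid\cdot)$ on each small cube, and use $q^2\le q$. Averaging over the random pair and a uniform index $i$,
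$$\mathbf E\big(q_\sigma(z)-q_{\sigma^{\oplus i}}(z)\big)^2\le\frac{\epsilon^2}{k^{2d}}\left(\frac{128}m\right)^dW(z).$$
The difference vanishes where $W(z)=0$. Elsewhere, we use $(\sqrt x-\sqrt y)^2\le(x-y)^2/(4\min\{x,y\})$. This yields
$$\mathbf E\int\big(\sqrt{q_\sigma}-\sqrt{q_{\sigma^{\oplus i}}}\big)^2d\nu\le\frac{B\epsilon^2}{2\mu}\left(\frac{256}{k^2m}\right)^d.\tag{11}$$

### 7.3 Completing the proofs

*Proof of Theorem 3(i).* Choose $\sigma$ uniformly, and reveal the pair $(p_+,p_-)$ and the public randomness to the learner. Suppose that $MB\le\mu\epsilon^{-2}(k^2m/512)^d$.

The squared Hellinger distance in (11) is subadditive over independent messages, and its square root bounds total variation distance. So the laws of the transcripts under $\sigma$ and $\sigma^{\oplus i}$ have average total variation distance at most $2^{-d/2}\le1/4$. Every estimate of $\sigma$ is therefore wrong on an expected fraction of at least $3/8$ of the coordinates.

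On the other hand, round the learner's output to the nearest $f_{\hat\sigma}$. With probability $9/10$ we have $d_{\mathrm{TV}}(f_{\hat\sigma},f_\sigma)\le\epsilon/5$. So $\hat\sigma$ is wrong on an expected fraction of at most $1/5+1/10<3/8$, a contradiction.

Finally, $k\ge c\,g^{-1}(\mu)/(400\epsilon\sqrt d)$ and $m\ge\sqrt d/(4L_0)$. With $L=2^{30}L_0$, this gives (2). ∎

*Proof of Corollary 4.* Answer each query $\varphi$ using $O(\tau^{-2}\log(2N))$ fresh draws, where a draw $x$ sends a random sign with mean $\varphi(x)$. By Hoeffding's inequality, all the answers are within tolerance with probability $19/20$. Apply Theorem 3(i) with $B=2$. ∎

*Proof of Theorem 3(ii).* Take as candidates the functions $\Pi(p^2)$, where $p$ ranges over a $\sqrt\epsilon$-net of the unit sphere of $\mathcal V$ of size at most $(3/\sqrt\epsilon)^J$. Since $\|f-p^2\|_1\le2\|\sqrt f-p\|_2$ and $\Pi$ is an $L_1$ contraction, Lemmas 12 and 13 show that some candidate is within $O(\sqrt\epsilon)$ of $f$.

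Divide the cells into groups of at most $2^\ell-1$, using as few groups as possible. Assign $M_0=O(J\epsilon^{-1}\log(1/\epsilon))$ draws to each group. A draw reports its cell if that cell is in its group, and a blank symbol otherwise.

For a union of cells $A$, the number of reports in $A$ is a sum of independent indicators with mean $M_0\int_Af$. By Chernoff's bound, dividing it by $M_0$ estimates $\int_Af$ to within $\sqrt\epsilon$, except with probability $2e^{-M_0\epsilon/3}$. With probability $9/10$, this holds simultaneously for all the sets $\{h>h'\}$ defined by pairs of candidates.

Select the candidate whose largest discrepancy from these estimates is smallest. It agrees with the best candidate to within $O(\sqrt\epsilon)$ on every such set, so the two are within $O(\sqrt\epsilon)$ in $L_1$. After normalization, the selected candidate has error $O(\sqrt\epsilon)$. The number of draws is at most $M_0\lceil(5\Lambda)^d/(2^\ell-1)\rceil$. ∎
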